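\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\emph{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\E}{\mathrm E}
\newcommand{\Prb}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\title{Exact order of the doubly uniform Gaussian approximation\\ for independent monotone processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the centered sum of $N$ independent random monotone functions of an interval. Assume that they have bounded moments of order $q>2$ and that their expectations are H\"older continuous of order $r\le1$. We couple the sum to a Gaussian process so that the expected error, uniform in both endpoints of the interval, is $O(N^{\kappa})$, where $\kappa=(q+2r-1)/(2(q+qr-1))$. Examples depending on $N$ attain this order. The same method couples the unnormalized empirical process of any countable, uniformly bounded class with uniform $L^2$ covering numbers $O(\varepsilon^{-2d})$, $d\ge2$, with expected error $O(N^{1/2-1/(2d)})$. This holds for arbitrary distributions, and is the exact worst-case order for half-spaces in $\R^d$. Neither bound contains a logarithmic factor.
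\end{abstract}

2020 MSC Primary 60F17; Secondary 60G15, 60G55, 11K38

\section{Introduction.}

Fix $T>0$ and write $\Delta=\{(t_1,t_2)\mid 0\le t_1\le t_2\le T\}$. Following Hattori \cite{Ha}, let $\cD$ consist of the functions $z:\Delta\to[0,\infty)$ that vanish on the diagonal and do not decrease when the interval $[t_1,t_2]$ is enlarged. The number of arrivals of a point process in an interval is a random element of $\cD$. So is the indicator that there is at least one arrival. Expectations of suprema are outer expectations where necessary.

Hattori proved a law of large numbers, uniform on $\Delta$, from a moment bound and the H\"older continuity of the expectations. Our first result determines how close the fluctuation is to a Gaussian process under hypotheses of the same form.

\begin{thm}\label{t:main}
Let $0<r\le1$, $2<q\le\infty$ and $w>0$. Put
\[
\kappa=\frac{q+2r-1}{2(q+qr-1)}\quad(q<\infty),\qquad \kappa=\frac1{2+2r}\quad(q=\infty).
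\]
Let $Z_1,\dots,Z_N$ be independent $\cD$ valued random variables such that
\begin{enumerate}
\item[(i)] $\|Z_i(0,T)\|_{L^q}\le M$,
\item[(ii)] $|\E Z_i(t_1,t_2)-\E Z_i(s_1,s_2)|\le Mw_i\,(|t_1-s_1|^r+|t_2-s_2|^r)$ on $\Delta\times\Delta$,
\end{enumerate}
where $w_i\ge0$ and $T^rN^{-1}\sum_iw_i\le w$. Put $S=\sum_i(Z_i-\E Z_i)$. Then an extension of the probability space carries a continuous centered Gaussian process $G$, with the covariance of $S$, such that
\begin{equation}\label{e:main}
\E\sup_{\Delta}|S-G|\le C(q,r,w)\,M\,N^{\kappa}.
\end{equation}
Conversely, for each $N\ge2$ there are identically distributed $Z_i$ as above, with $M=w=1$, for which the left hand side is at least $cN^\kappa$ in every coupling. Here $c>0$ is absolute. \DDD
\end{thm}

Note that $1/q<\kappa<1/2$. For bounded processes with Lipschitz expectations the order is $N^{1/4}$. Nothing is assumed about the covariance, and the sample functions may jump.

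Monotonicity enters the proof through bounds on the increments at each scale. Covering numbers supply bounds of the same kind, and this gives a theorem on general empirical processes.

\begin{thm}\label{t:vc}
Let $d\ge2$ and $A\ge1$ be real numbers. Let $\cF$ be a countable class of measurable functions with values in $[-1,1]$. Suppose that for every finitely supported probability $Q$ and every $0<\varepsilon\le1$, the class has an $\varepsilon$-net in $L^2(Q)$ with at most $A\varepsilon^{-2d}$ elements. Let $X_1,\dots,X_N$ be independent, with arbitrary laws, and put $S(f)=\sum_i(f(X_i)-\E f(X_i))$. Then an extension of the probability space carries a centered Gaussian process $G$, with the covariance of $S$, such that
\begin{equation}\label{e:vc}
\E\sup_{\cF}|S-G|\le C(A,d)\,N^{1/2-1/(2d)}.
\end{equation}
For the half-spaces in $\R^d$ with rational coefficients, and for each $N\ge2$, there is a common law of the $X_i$ for which the left hand side is at least $c(d)N^{1/2-1/(2d)}$ in every coupling. \DDD
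\end{thm}

By Haussler's packing bound (\cite{Hau}; see \cite[Ch.~5]{Mbook}), the hypothesis holds for every class of sets that cuts $O(n^d)$ subsets from any $n$ points. This includes the half-spaces in $\R^d$ and all classes of Vapnik--Chervonenkis dimension at most $d$.

The study of optimal couplings goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}. In several dimensions, after the work of Massart \cite{Mas}, Rio \cite{Rio} obtained the error $N^{1/2-1/(2d)}\sqrt{\log N}$. His theorem concerns identically distributed samples with a regular density on $[0,1]^d$, and classes with polynomial covering numbers and bounded variation. Beck \cite{Be} had shown that this power of $N$ is necessary for balls. Without assumptions on the distribution, Berthet and Mason \cite{BM} obtained a larger power of $N$. Recent developments are in \cite{CY,CMU}. Rio's setting and ours overlap, and neither contains the other. For half-spaces, Theorem~\ref{t:vc} removes both the logarithm and the density assumption.

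The bound \eqref{e:vc} is the counterpart for couplings of Matou\v sek's optimal discrepancy bound \cite{Ma}. As there, and in Spencer's theorem \cite{Sp}, the difficulty is that about $N$ coordinates of the error have standard deviations of the order to be proved. A union bound therefore loses $\sqrt{\log N}$. We construct the error as a martingale, and lower the variance of a coordinate as it approaches a barrier. This idea comes from the discrepancy walks of Bansal \cite{Ba} and Lovett and Meka \cite{LM}. Controlling many local averages by decorrelating the increments resembles the method of Bansal and Jiang \cite{BJ}. The additional problem here is to keep both marginal laws exact. Brownian embeddings were used for couplings in high dimension by Eldan, Mikulincer and Zhai \cite{EMZ}.

Our results concern the expected error at a fixed $N$, and the optimality is in the worst case. The extremal examples for Theorem~\ref{t:main} are not increments of one-parameter processes, and we claim no optimality for that subclass.

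\section{Uniform bounds for Gaussian vectors with perturbed covariance.}

We write $\cN(\Sigma)$ for the centered Gaussian law with covariance $\Sigma$. For two laws on a finite dimensional normed space, $\cW$ is the least value of $\E\|X-Y\|$ over their couplings. This metric is convex under mixtures and subadditive under independent sums. A coupling of linear images of two vectors extends, by conditional distributions, to a coupling of the vectors.

The Euclidean norm is $|\cdot|$, the identity matrix is $1$, transposition is $*$, and $a^\pm=\max(\pm a,0)$. Throughout, $\delta=(\delta_i)$ is a vector of independent fair signs, also regarded as a diagonal matrix. The sign $\lesssim$ hides a constant depending only on the fixed parameters of the statement being proved.

\begin{prp}\label{p:flat}
For $0<\theta\le1/10$ there is $C_\theta$ with the following property. Let $U=(u_{it})$ be an $n\times D$ matrix whose columns $u_t$ carry integer labels $a_t$. Let $L\ge C_\theta+\log(nD)$ and $\beta=L^{-C_\theta}$. Suppose that for all $i,t,a$,
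\begin{equation}\label{e:hyp}
|u_{it}|\le\beta,\qquad
\sum_{t:\,a_t=a}u_{it}^2\le2^{-0.9a^-+2a^+},\qquad
|u_t|^2\le2^{1.1a_t^--\theta a_t^+}.
\end{equation}
Then, for the maximum norm on $\R^D$,
\[
\E\,\cW\bigl(\cN(U^*(1+\delta)U),\,\cN(U^*U)\bigr)\le C_\theta .
\]
\DDD
\end{prp}

The main work is in the next lemma. It says that the error can be made small on any set of coordinates which is sparse for a fixed family of weights. Put
\[
p=1+\lceil15/\theta\rceil,\qquad \eta=L^{-4p-6}.
\]
Exponents written as $O(1)$ depend on $\theta$ only, and are fixed before $C_\theta$ is chosen. Thus any fixed positive power of $\beta$ absorbs a factor $L^{O(1)}$.

\begin{lem}\label{l:core}
Under the hypotheses of Proposition~\ref{p:flat}, with probability at least $1-e^{-L}$ the signs $\delta$ have the following property. There is a family $\cM$ of at most $e^{2L}$ non-negative vectors $\mu\in\R^D$, with $|\mu|_\infty\le\beta^2L^{O(1)}$, such that whenever integers $h_t$ satisfy
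\begin{equation}\label{e:sparse}
1\le2^{h_t}\le L^2,\qquad \sum_t\mu_t2^{ph_t}\le4(1+|\mu|_1)\quad(\mu\in\cM),
\end{equation}
the two laws have a jointly Gaussian coupling whose difference has a covariance $\Gamma$ with
\begin{equation}\label{e:Gamma}
\Gamma_{tt}\lesssim2^{-h_t},\qquad
y^*\Gamma y\lesssim L^{O(1)}|y|^2+\eta\,|y|_1^2\quad(y\in\R^D).
\end{equation}
\DDD
\end{lem}

Its proof uses the following construction.

\begin{lem}\label{l:linear}
Let $Y$ be obtained by appending to $U$ the rows of a matrix $Y'$ of rank $D$. If $PY+Y^*P^*=2U^*\delta U$, then $\cN(U^*(1+\delta)U)$ and $\cN(U^*U)$ have a jointly Gaussian coupling whose difference has covariance at most $3PP^*+6Y'^*Y'$. \DDD
\end{lem}

\begin{prf}
Put $\Sigma_s=Y^*Y+sU^*\delta U\succeq(1-s)Y^*Y$. Take $\xi_0\sim\cN(\Sigma_0)$ and solve $\dot\xi_s=\frac12PY\Sigma_s^{-1}\xi_s$ for $0\le s<1$. The covariance of $\xi_s$ and the matrix $\Sigma_s$ satisfy the same linear differential equation, so they agree. The covariance of $\dot\xi_s$ is at most $PP^*/(4(1-s))$. By Minkowski's inequality, $\xi_1$ exists as an $L^2$ limit, and $\xi_1-\xi_0$ has covariance at most $PP^*$.

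Using conditional Gaussian laws, write each of $\xi_0,\xi_1$ as the sum of a vector with the required law and an independent vector with law $\cN(Y'^*Y')$. The difference of the two required vectors is then a sum of three terms, which gives the bound.
\end{prf}

\begin{prf}[Proof of Lemma~\ref{l:core}]
We use Talagrand's inequality \cite{Ta}: if $F$ is convex and $\varepsilon$-Lipschitz on $\R^n$, then $\Prb[F(\delta)>\E F(\delta)+x]\le Ce^{-cx^2/\varepsilon^2}$. It is applied to $e^{O(L)}$ functions, with $x$ a large multiple of $\varepsilon\sqrt L$. The total exceptional probability is then at most $e^{-L}$.

\medskip\noindent\emph{Step 1: projections.}
Put $c_t=2^{0.8a_t^--3a_t^+}$ and $K=\sum_tc_tu_tu_t^*$. By \eqref{e:hyp}, $K_{ii}\lesssim1$. For $j\ge0$, let $\Pi_j$ be the spectral projection of $K$ for $(2^{1.3j},\infty)$, and put $Q_j=1-\Pi_j$. There are $O(L)$ distinct such projections. We have
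\begin{equation}\label{e:proj}
(\Pi_j)_{ii}\lesssim2^{-1.3j},\quad
(Q_jKQ_j)_{ii}\lesssim1,\quad
\|Q_jKQ_j\|\le2^{1.3j},\quad
|Q_ju_s|^2\le2^{0.8j-\theta a_s^+}.
\end{equation}
The last bound follows from \eqref{e:hyp} if $a_s>0$. If $a_s=-k\le0$, the third bound and \eqref{e:hyp} give
$|Q_ju_s|^2\le\min(2^{1.1k},2^{1.3j-0.8k})\le2^{0.8j}$.

Define
\[
g_j(t,s)=u_t^*\,\delta\,Q_ju_s,\qquad I_j=\{t\mid -j\le a_t\le j/\theta\}.
\]
The function $\delta\mapsto|\Pi_j\delta u_t|$ is $\beta$-Lipschitz, and its mean square is $\lesssim2^{-1.3j}|u_t|^2$. We may therefore assume that
\begin{align}
g_j(t,s)^2&\lesssim L\,\E g_j(t,s)^2\le L\beta^2|Q_ju_s|^2&&\text{for all }j,t,s,\label{e:entries}\\
|\Pi_j\delta u_t|^2&\lesssim2^{-0.2j}+\beta^2L&&\text{for all }j\text{ and }t\in I_j.\label{e:rows}
\end{align}

\medskip\noindent\emph{Step 2: the family $\cM$.}
Put $\rho_j(t)=1$ if $a_t=-j$. Put $\rho_j(t)=2^{-3j/\theta}$ on the rest of $I_j$, and $\rho_j(t)=0$ elsewhere. Then $\sum_t\rho_j(t)u_{it}^2\lesssim2^{-0.9j}$. Define
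\[
R_{s,j}=1+2^{0.1j+\theta a_s^+}\sum_t\rho_j(t)g_j(t,s)^2 .
\]
By \eqref{e:proj}, $\E R_{s,j}\lesssim1$. By \eqref{e:entries}, $R_{s,j}\lesssim L$.

Let $j_0$ be the least integer with $L^{2p+1}2^{-\theta j_0}\le\eta$, so that $2^{j_0}=L^{O(1)}$. Call the pair $(s,j)$ \emph{near} if $j\le j_0$ and $a_s\le j_0$, and \emph{far} otherwise. The family $\cM$ consists of the vectors
\begin{align}
&\bigl(2^{0.1j+\theta a_s^+}\rho_j(t)g_j(t,s)^2\bigr)_t&&\text{for near }(s,j),\label{e:mu1}\\
&\bigl(c_s\,g_j(t,s)^2R_{s,j}^{\,p}\,\mathbf1_{a_s\le j_0}\bigr)_s&&\text{for }j\le j_0,\ t\in I_j.\label{e:mu2}
\end{align}
Their entries are at most $\beta^2L^{O(1)}$, by \eqref{e:proj} and \eqref{e:entries}. The sum of \eqref{e:mu1} is $R_{s,j}-1$. We show that, outside the exceptional event, the sum of \eqref{e:mu2} is $\lesssim2^{1.1j}$.

Fix $j$ and $t$, and restrict $s$ to $a_s\le j_0$. Put $\nu_s=c_s\E g_j(t,s)^2$, and omit the indices with $\nu_s=0$. By \eqref{e:proj}, $\sum_s\nu_s\lesssim|u_t|^2\le2^{1.1j}$. Regard
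\[
\xi_s=|g_j(t,s)|/(\E g_j(t,s)^2)^{1/2},\qquad \zeta_s=(R_{s,j}-1)^{1/2}
\]
as functions of $\delta\in\R^n$. They are Hilbertian seminorms with bounded mean squares, so $\xi_s(y),\zeta_s(y)\lesssim|y|$. Write $\circ$ for the entrywise product. The bound on $\|Q_jKQ_j\|$ gives
\[
\sum_sc_s\langle u_{t'}\circ y,Q_ju_s\rangle^2\le2^{1.3j}|u_{t'}\circ y|^2\qquad\text{for every }t'.
\]
For $\xi$ take $t'=t$. For $\zeta$ sum over $t'$ with the weights $\rho_j(t')$, and use $\nu_s\le c_s\beta^22^{0.8j}$. We obtain
\[
\sum_s\nu_s\xi_s(y)^2+\sum_s\nu_s\zeta_s(y)^2\le\beta^2L^{O(1)}|y|^2 .
\]
Consequently the convex functions $(\sum\nu_s\xi_s^4)^{1/4}$ and $(\sum\nu_s\zeta_s^{4p})^{1/(4p)}$ are $L^{-1}$-Lipschitz. Khintchine's inequality in Hilbert space bounds their expectations. Talagrand's inequality then gives
\[
\sum\nu_s\xi_s^4+\sum\nu_s\zeta_s^{4p}\lesssim1+\sum\nu_s .
\]
The sum of \eqref{e:mu2} equals $\sum\nu_s\xi_s^2(1+\zeta_s^2)^p$, so the Cauchy--Schwarz inequality proves the claim. From now on $\delta$ is fixed.

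\medskip\noindent\emph{Step 3: distributing the perturbation.}
Let $h$ satisfy \eqref{e:sparse}. Call $t$ \emph{passive} if $a_t>0$ and $\theta a_t\ge h_t$. Otherwise assign to $t$ the \emph{class} $j=\max(a_t^-,5h_t)$, and note that $t\in I_j$. Write
\[
U^*\delta U=P_0U+H
\]
as follows. For passive $t$, row $t$ of $P_0$ is $\delta u_t$ and row $t$ of $H$ is zero. For $t$ of class $j$, row $t$ of $P_0$ is $\Pi_j\delta u_t$, and $H_{ts}=g_j(t,s)$. By \eqref{e:hyp} and \eqref{e:rows}, row $t$ of $P_0$ has squared norm $\lesssim2^{-h_t}$ in both cases.

Say that $s$ \emph{accepts} $j$ if $(s,j)$ is far, or if
\begin{equation}\label{e:accept}
R_{s,j}2^{h_s}\le2^{j/20+\theta a_s^+}.
\end{equation}
Let $H''$ consist of the entries $H_{ts}$ for which $s$ accepts the class of $t$, and put $H'=H-H''$. Set
\[
Y'=\operatorname{diag}(2^{-h_t/2}),\qquad
Y=\begin{pmatrix}U\\Y'\end{pmatrix},\qquad
P=\bigl(P_0,\ (H'+H''^*)Y'^{-1}\bigr).
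\]
Then $PY+Y^*P^*=2U^*\delta U$. We claim that row $t$ of $P$ has squared norm $\lesssim2^{-h_t}$ for every $t$.

Consider first $H''^*$. If $t$ has class $j$, then $a_t=-j$ or $j=5h_t$. In either case $2^{h_t}\le\rho_j(t)2^{ph_t}$. Thus an accepted class $j$ contributes to the squared norm of row $s$ at most
\[
\sum_t\rho_j(t)g_j(t,s)^22^{ph_t}.
\]
For a near pair, apply \eqref{e:sparse} to \eqref{e:mu1} and use \eqref{e:accept}. The contribution is at most
$4\cdot2^{-0.1j-\theta a_s^+}R_{s,j}\le4\cdot2^{-j/20-h_s}$, which is summable in $j$. For a far pair, $2^{h_t}\le L^2$ shows that it is $\lesssim L^{2p+1}2^{-0.1j-\theta a_s^+}$. The far pairs together contribute $\lesssim\eta\le2^{-h_s}$.

Now consider $H'$. If $s$ does not accept $j$, then $(s,j)$ is near and
\[
2^{h_s}\le2^{h_s}\bigl(R_{s,j}2^{h_s-j/20-\theta a_s^+}\bigr)^{p-1}
\le2^{-3j}c_sR_{s,j}^{\,p}2^{ph_s}.
\]
Applying \eqref{e:sparse} to \eqref{e:mu2}, we find for $t$ of class $j$ that
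\[
\sum_s(H'_{ts})^22^{h_s}\lesssim2^{-3j+1.1j}\le2^{-h_t}.
\]
This proves the claim.

\medskip\noindent\emph{Step 4: decorrelation.}
Write $P=P_1+P_2$, where $P_2$ collects the following parts:
\begin{itemize}
\item the entries accepted for far pairs;
\item the rows of $P_0$ of class $j>j_0$, and the passive rows with $a_t>j_0$;
\item the component $\Pi_{j_0}\delta u_t$ of every other row $t$ of $P_0$.
\end{itemize}
The rows in the last item belong to $I_{j_0}$. By Step 3, \eqref{e:hyp} and \eqref{e:rows}, each row of $P_2$ has squared norm $\lesssim\eta$. Row $t$ of $P_1$ still has squared norm $\lesssim2^{-h_t}$.

Every column of $P_1Y$ has norm at most some $\Lambda=L^{O(1)}$. Indeed, the entries coming from $P_0$ and $H'$ are of the form $g_{j_0}(t,s)$, $g_{j_0}(t,s)-g_j(t,s)$ or $g_j(t,s)$, with $j\le j_0$ and $t\in I_{j_0}$. For these, \eqref{e:entries} gives
\[
\sum_{t\in I_{j_0}}g_j(t,s)^2\lesssim L\,|Q_ju_s|^2\max_i\sum_{t\in I_{j_0}}u_{it}^2\le L^{O(1)}.
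\]
For the remaining entries in column $t$ of $H''^*$, where $t$ has class $j\le j_0$, we have
$\sum_{s:\,a_s\le j_0}g_j(t,s)^2\lesssim L\,8^{j_0}|u_t|^2\le L^{O(1)}$.

Let $V$ be the projection onto the right singular vectors of $P_1$ with singular values greater than $\Lambda/\eta$. Since $V\preceq(\eta/\Lambda)^2P_1^*P_1$, the columns of $VY$ have norm at most $\eta$. Apply Lemma~\ref{l:linear} to the factorization
\[
PY=\bigl(P_1(1-V)+P_2\bigr)Y+\bigl(\eta^{1/2}P_1\bigr)\bigl(\eta^{-1/2}VY\bigr),
\]
appending the rows of $\eta^{-1/2}VY$ to $Y$. Then $\Gamma$ is at most a constant times
\[
\bigl[P_1(1-V)P_1^*+Y'^*Y'\bigr]+\bigl[P_2P_2^*+\eta P_1P_1^*+\eta^{-1}Y^*VY\bigr].
\]
The first bracket has operator norm at most $L^{O(1)}$ and diagonal $\lesssim2^{-h_t}$. The second is positive semidefinite with diagonal $\lesssim\eta$. This proves \eqref{e:Gamma}.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:flat}]
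Every coupling has expected error $\lesssim\sqrt{nL}$, so the exceptional signs contribute $O(1)$. Fix signs with the property in Lemma~\ref{l:core}.

Take a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$, vanishing outside $(-1,1)$. For a constant $A\ge1$ to be chosen, put
\[
\omega(x)=\bigl(L^{-1}+(1-L^{-1})\chi(x/A)\bigr)^{-2}.
\]
Then $1\le\omega\le L^2$, $\omega(0)=1$, and $\omega=L^2$ outside $(-A,A)$. Moreover,
\begin{equation}\label{e:omega}
|(\omega^p)'|\lesssim L^{2p+1},\qquad |(\omega^p)''|\lesssim A^{-2}\omega^{p+1}.
\end{equation}

We construct two continuous martingales in $\R^D$ on the time interval $[0,1]$, both starting from $0$. Denote their difference by $e=(e_t)$, where $t$ is the coordinate. For $\mu\in\cM$ put $\Phi_\mu=\sum_t\mu_t\omega(e_t)^p$. Let $\sigma$ be the first time at which some $\Phi_\mu$ reaches $4(1+|\mu|_1)$.

At time $0$, and at each later update before $\sigma$, set $h_t=\lfloor\log_2\omega(e_t)\rfloor$. These integers satisfy \eqref{e:sparse}. Run the pair as a Brownian motion whose covariance per unit time is that of the coupling in Lemma~\ref{l:core}. Make the next update when some $\omega(e_t)$ has doubled or halved. Only finitely many covariances are used, so the updates do not accumulate. After $\sigma$, let the two processes move independently, each with its previous covariance per unit time.

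Each process has constant quadratic variation per unit time. By L\'evy's theorem, their values at time $1$ have the two required laws. Before $\sigma$, the covariance rate $\Gamma$ of $e$ satisfies \eqref{e:Gamma}. In particular $\Gamma_{tt}\lesssim1/\omega(e_t)$, with a constant independent of $A$.

By It\^o's formula and \eqref{e:omega}, the drift of $\Phi_\mu$ before $\sigma$ is $\lesssim A^{-2}\Phi_\mu$. Fix $A=A(\theta)$ so that it is at most $\Phi_\mu/4\le1+|\mu|_1$. By \eqref{e:Gamma}, the martingale part of $\Phi_\mu$ has quadratic variation
\[
\lesssim L^{4p+2}\bigl(L^{O(1)}|\mu|_\infty|\mu|_1+\eta|\mu|_1^2\bigr)\lesssim L^{-4}(1+|\mu|_1)^2 .
\]
The initial value of $\Phi_\mu$ is $|\mu|_1$. To cause stopping, its martingale part must therefore reach $2(1+|\mu|_1)$. The exponential martingale inequality gives
\[
\Prb[\sigma\le1]\le e^{2L}e^{-cL^4}\le e^{-L}.
\]
Hence the motion after $\sigma$ contributes $O(1)$ to the expected error.

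Finally put $\psi(x)=\cosh(L(|x|-A)^+)$. Its second derivative vanishes on $(-A,A)$. Outside that interval $\psi''=L^2\psi$, while $\Gamma_{tt}\lesssim L^{-2}$ when $|e_t|\ge A$. It\^o's formula and Gronwall's inequality give $\E\psi(e_t(\sigma\wedge1))\lesssim1$. By Jensen's inequality,
\[
\E\max_t|e_t(\sigma\wedge1)|\le A+L^{-1}\log(CD)\lesssim1 .
\]
\end{prf}

For vectors $x_1,\dots,x_n$ in a finite dimensional normed space, put
\[
\Theta(x_1,\dots,x_n)=\E\,\cW\Bigl(\cN\bigl(\textstyle\sum_i(1+\delta_i)x_ix_i^*\bigr),\ \cN\bigl(\sum_ix_ix_i^*\bigr)\Bigr),
\]
where only the signs are averaged. This quantity is subadditive under partitions of the family, and $\Theta\lesssim\sum_i\|x_i\|$.

\begin{cor}\label{c:scales}
Let $0<r\le1$ and $B\ge1$. Partition the coordinates of $\R^D$ into blocks $\mathcal B_0,\dots,\mathcal B_J$, and use the norm $\sum_j\max_{t\in\mathcal B_j}|x(t)|$. Let $m\ge1$ and $L\ge2+J+\log(nD)$. Suppose that for all $i,j$ and $t\in\mathcal B_j$,
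\[
|x_i(t)|\le B,\qquad
\sum_{s\in\mathcal B_j}x_i(s)^2\le B(1+|j-\log_2m|)^22^j,\qquad
\sum_ix_i(t)^2\le B(m^{1+r}2^{-rj}+L).
\]
Then $\Theta(x_1,\dots,x_n)\le C(\sqrt m+L^C)$, where $C=C(r,B)$. \DDD
\end{cor}

\begin{prf}
In any coupling, block $j$ contributes $\lesssim(L(m^{1+r}2^{-rj}+L))^{1/2}$. This settles the case where $m$ is at most a fixed power of $L$. It also disposes of the blocks with $m^{1+r}2^{-rj}<L$.

Give each remaining block the label $a=j-\lceil\log_2m\rceil$, so that $|a|\le1+r^{-1}\log_2m$. Multiply its coordinates by $c\,2^{r|a|/40}m^{-1/2}$. The resulting entries are $\lesssim m^{-1/2+1/40}$. If $c=c(r,B)$ is small and $m$ exceeds a suitable power of $L$, then \eqref{e:hyp} holds with $\theta=r/10$ and with $L+C_\theta$ in place of $L$. On these blocks the original norm is $\lesssim\sqrt m$ times the new maximum norm. Proposition~\ref{p:flat} completes the proof.
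\end{prf}

\section{Doubly uniform approximation of sums.}

The next proposition reduces the approximation of a sum to estimates of $\Theta$. It combines repeated halving of a sample with the Skorokhod embedding of a sign.

Let $Z_1,\dots,Z_N$ be independent square integrable vectors in a finite dimensional normed space. For $k\ge0$ and $0<p\le1$, a \emph{$(k,p)$-array} consists of $2^kN$ independent vectors, namely $2^k$ copies of $\lambda(Z_i-Z_i')$ for each $i$. Here $Z_i'$ is an independent copy of $Z_i$, and $\lambda\in[0,1]$ is an independent multiplier with $\Prb[\lambda\ne0]\le p$. Let $\cE(k,p)$ be the supremum of $\E\,\Theta$ over such arrays.

\begin{prp}\label{p:reduce}
If $S=\sum_i(Z_i-\E Z_i)$ has covariance $\Sigma$, then, with an absolute constant $C$,
\[
\cW(S,\cN(\Sigma))\le C\sum_{k\ge0}\sum_{j\ge0}2^{-k/2}\,\cE(k,2^{-j}).
\]
\DDD
\end{prp}

\begin{prf}
\emph{Random covariances.}
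Let $\hat\Sigma=\sum xx^*$, summed over a $(k,p)$-array. Let $\hat\Sigma_l$ be the average of the first $2^l$ terms of a sequence of independent copies of $\hat\Sigma$. Pair the vectors $x$ in the first half of $\hat\Sigma_{l+1}$ with their counterparts $x'$ in the second half. By exchangeability within pairs, $(\hat\Sigma_l,\hat\Sigma_{l+1})$ has the law of
\[
2^{-l-1}\Bigl(\sum\bigl[(1+\delta)xx^*+(1-\delta)x'x'^*\bigr],\ \sum\bigl[xx^*+x'x'^*\bigr]\Bigr),
\]
with one independent sign for each pair. Treat the $x$ and the $x'$ separately, and use $\hat\Sigma_l\to\E\hat\Sigma$ in $L^1$. This gives
\begin{equation}\label{e:cov}
\E\,\cW(\cN(\hat\Sigma),\cN(\E\hat\Sigma))\le b(k,p):=2\sum_{l\ge0}2^{-l/2}\cE(k+l,p).
\end{equation}

\emph{Signs.}
Let $(x_\alpha)$ be a $(k,1)$-array with $\lambda=1$, and put $\Sigma_x=\sum\E x_\alpha x_\alpha^*=2^{k+1}\Sigma$. Let $F$ be an integrable random vector, possibly dependent on the array. Let $\varepsilon_\alpha$ be fair signs independent of both. Below, a term $\cN(\cdot)$ in a sum denotes an independent Gaussian vector. We claim that
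\begin{equation}\label{e:signs}
\cW\Bigl(F+\sum\varepsilon_\alpha x_\alpha,\ F+\cN(\Sigma_x)\Bigr)\lesssim\sum_{j\ge0}b(k,2^{-j}).
\end{equation}
Let $B$ be a standard Brownian motion and $\tau$ its exit time from $(-1,1)$. Then $B(\tau)$ is a fair sign, $\E\tau=1$, and $\Prb[\tau>s]\asymp e^{-\pi^2s/8}$. For a small absolute $h\in(0,1)$ define $v_j$ and $\lambda_j,\bar\lambda_j\ge0$ by
\[
v_j=\E(\tau-jh)^+,\qquad
\lambda_j^2=((j+1)h-\tau)^+\mathbf1_{\tau>jh},\qquad
\bar\lambda_j^2=h\mathbf1_{\tau>jh}.
\]
The tail estimate lets us choose $h$ so that $\E\lambda_j^2\le h\Prb[\tau>jh]\le v_{j+1}$ for all $j$. Also
\begin{equation}\label{e:budget}
v_{j+1}-\E\lambda_j^2=v_j-\E\bar\lambda_j^2 .
\end{equation}
For an independent standard normal $\gamma$, the strong Markov property gives
\begin{equation}\label{e:markov}
B(\tau\wedge(j+1)h)+\lambda_j\gamma\ \overset{\rm law}=\ B(\tau\wedge jh)+\bar\lambda_j\gamma .
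\end{equation}
Take independent copies $B_\alpha$ of $B$, independent of $F$ and the array, and put
\[
H_j=F+\sum_\alpha B_\alpha(\tau_\alpha\wedge jh)x_\alpha+\cN(v_j\Sigma_x).
\]
In $H_{j+1}$, split off $\cN(\E\lambda_j^2\,\Sigma_x)$ and replace it by $\sum\lambda_{j,\alpha}\gamma_\alpha x_\alpha$. Condition on $F$, the array and the Brownian motions, and apply \eqref{e:cov}. The replacement costs at most $b(k,\Prb[\tau>jh])$. Next use \eqref{e:markov} for each $\alpha$. Then replace $\sum\bar\lambda_{j,\alpha}\gamma_\alpha x_\alpha$ by $\cN(\E\bar\lambda_j^2\,\Sigma_x)$, with the same bound on the cost. By \eqref{e:budget}, the result has the law of $H_j$. Summing over $j$ proves \eqref{e:signs}, because $b(k,p)$ is non-decreasing in $p$.

\emph{The sum.}
Let $Z_{i,l}$, $l\ge1$, be independent copies of $Z_i$. Put
\[
S_k=2^{-k}\sum_i\sum_{l\le2^k}(Z_{i,l}-\E Z_i).
\]
By exchangeability, $S_k$ has the law of
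\[
S_{k+1}+2^{-k-1}\sum_i\sum_{l\le2^k}\varepsilon_{i,l}(Z_{i,l}-Z_{i,l+2^k}).
\]
Thus \eqref{e:signs} gives
\[
\cW\bigl(S_k,\ S_{k+1}+\cN(2^{-k-1}\Sigma)\bigr)\lesssim2^{-k}\sum_jb(k,2^{-j}).
\]
Add $\cN((1-2^{-k})\Sigma)$ to both vectors and sum over $k$. Since $S_k\to0$ in $L^2$, the assertion follows.
\end{prf}

\begin{prf}[Proof of the upper bound in Theorem~\ref{t:main}]
Assume $M=T=1$. Extend the functions by zero to $[0,1]^2$, and use the variable $u=(1-t_1,t_2)$. They are then non-decreasing in both coordinates, and (ii) remains true. We read $1/q$ as $0$ if $q=\infty$.

\emph{Discretization.}
We have $|Z_i(u)-Z_i(v)|\le Z_i(u\vee v)-Z_i(u\wedge v)$. Interpolation between (i) and (ii) therefore gives
\[
\E(S(u)-S(v))^2\lesssim N|u-v|^{r(q-2)/(q-1)},
\]
with exponent $r$ if $q=\infty$. By Dudley's entropy bound, $G$ has a continuous version. Take the grid of mesh $2^{-J}$, where the integer $J$ is a sufficiently large constant times $\log(2N)$. The same bound shows that the expected maximal oscillation of $G$ over a cell is $O(1)$.

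For a cell with lower and upper corners $u^-,u^+$, put $V=\sum_i(Z_i(u^+)-Z_i(u^-))$. Then $\E V\lesssim1$, and $|S(u)-S(u^-)|\le V+\E V$ on the cell. Let $V'$ be the part of $V$ coming from the indices with $\sup Z_i\le N^{1/q}$. Independence gives $\E\exp(N^{-1/q}V')\lesssim1$. The other indices contribute, for all cells at once, at most $\sum_i\sup Z_i\,\mathbf1_{\sup Z_i>N^{1/q}}$, whose mean is at most $N^{1/q}$. Hence
\[
\E\max_{\rm cells}V\lesssim N^{1/q}\log(2N)\lesssim N^\kappa .
\]
It thus suffices to couple the values on the grid in the maximum norm. Conditional distributions then give the whole of $G$ on an extension of the probability space.

\emph{Blocks.}
For a function $x$ on the grid, let block $0$ list its values at the four corners. For $1\le j\le J$, let block $j$ list the differences $x(u)-x(\pi u)$. Here $u$ runs over the grid of mesh $2^{-j}$, and $\pi$ rounds both coordinates down to the grid of mesh $2^{1-j}$. The norm in Corollary~\ref{c:scales} dominates $\max|x|$.

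Let $z\ge0$ be non-decreasing, and set $z=0$ where a coordinate is negative. Then
\[
0\le z(u)-z(\pi u)\le z(u)-z(u-2^{-j}(1,1)).
\]
The right hand side telescopes along each diagonal. So the entries of block $j$ have sum $\lesssim2^j\sup z$.

\emph{Estimate of $\cE$.}
Consider a $(k,p)$-array. Put $n=2^kN$ and $\nu=np$, and let $L$ be a large constant times $\log(2n)$. The trivial bound on $\Theta$ gives $\cE(k,p)\lesssim\nu$. We show that
\begin{equation}\label{e:E}
\cE(k,p)\lesssim\nu^\kappa+\nu^{1/q}L^C\qquad(\nu\ge1).
\end{equation}
Place a non-zero vector $\lambda(Z_i-Z_i')$ in group $l$, where $l\ge0$ is the least integer with $\sup Z_i+\sup Z_i'\le2^l$. For $q<\infty$ the expected size of this group is $\lesssim\nu2^{-lq}$. The groups with $2^{lq}>\nu$ therefore contribute $\lesssim\nu^{1/q}$ in total.

Divide the vectors of any other group by $2^l$. Their block entries are bounded, and the squares in block $j$ sum to $\lesssim2^j$. For a fixed coordinate of block $j$, the sum of squares over the group has mean
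\begin{equation}\label{e:min}
\lesssim\min\bigl(\nu2^{-lq},\ \nu2^{-l}2^{-rj}\bigr),
\end{equation}
by (i), (ii) and monotonicity. By Bernstein's inequality, with probability at least $1-1/n$ all these sums are at most twice their means plus $CL$. The complementary event contributes $O(1)$ to the expectation of $\Theta$ for the divided group.

If $q=\infty$, only $l\le1$ occurs. We use the second bound in \eqref{e:min}, and Corollary~\ref{c:scales} with $m=\nu^{1/(1+r)}$ proves \eqref{e:E}.

For $q<\infty$ put
\[
m_*=\nu^{(q-1)/(q+qr-1)},\qquad A_*=\nu^{r/(q+qr-1)},\qquad y=2^l/A_* .
\]
Then $A_*\sqrt{m_*}=\nu^\kappa$, and the two bounds in \eqref{e:min} are $m_*y^{-q}$ and $m_*^{1+r}y^{-1}2^{-rj}$. If $y\le1$, apply the corollary with $m=m_*y^{-1/(1+r)}$. The group contributes
\[
\lesssim\nu^\kappa y^{1-1/(2+2r)}+2^lL^C .
\]
If $y>1$, fix $\vartheta\in(0,1)$ so small that $q'=(q(1-\vartheta)+\vartheta)/(1+\vartheta r)>2$. The geometric mean of the two bounds, with weights $1-\vartheta$ and $\vartheta$, is $(m_*y^{-q'})^{1+\vartheta r}2^{-\vartheta rj}$. Apply the corollary with exponent $\vartheta r$ and $m=\max(1,m_*y^{-q'})$. The group contributes
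\[
\lesssim\nu^\kappa y^{1-q'/2}+2^lL^C .
\]
Summing the geometric series over $l$ proves \eqref{e:E}.

Since $\kappa>1/q$, it follows that $\sum_j\cE(k,2^{-j})\lesssim(2^kN)^\kappa$. Since $\kappa<1/2$, Proposition~\ref{p:reduce} gives \eqref{e:main}.
\end{prf}

\begin{prf}[Proof of the upper bound in Theorem~\ref{t:vc}]
It suffices to treat finite subclasses, with a constant independent of their size. Indeed, one can then take a weak limit of the couplings on $\R^{\cF}\times\R^{\cF}$ and use Fatou's lemma. Passing to a subclass multiplies $A$ by at most $4^d$. Put
\[
r=\frac1{d-1},\qquad \kappa=\frac1{2+2r}=\frac12-\frac1{2d}.
\]
We claim that $\Theta\lesssim n^\kappa$ in the maximum norm for any $n$ deterministic vectors of the form $x_i(f)=\lambda_i(f(y_i)-f(y_i'))$, $0\le\lambda_i\le1$.

Let $Q$ be the empirical law of the $2n$ points $y_i,y_i'$. Choose nets of radius $2^{-rj/2}$ for $0\le j\le J$, where $J$ is least with $2^{rJ}\ge n^2$. Net $j$ has $\lesssim2^{(1+r)j}$ elements. Let block $0$ list the values on net $0$. Let block $j\ge1$ list the differences $x(f)-x(\pi f)$, where $f$ belongs to net $j$ and $\pi f$ is a nearest element of net $j-1$.

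Replacing $f$ by a nearest element of net $J$ changes $(x_i(f))_i$ by a vector of Euclidean norm $\lesssim n^{-1/2}$. By the Cauchy--Schwarz inequality, the expected maximal change in either Gaussian process is $O(1)$. So it is enough to bound $\Theta$ in the block norm.

For each coordinate of block $j$, the sum of squares over $i$ is $\lesssim n2^{-rj}$. Hence the squared norm of block $j$, averaged over $i$, is $\lesssim2^j$. Put $m=n^{1/(1+r)}$. The series $\sum_j(1+|j-\log_2m|)^{-2}$ is bounded. By Markov's inequality, at least half of the vectors therefore satisfy all the hypotheses of Corollary~\ref{c:scales}, with $B=B(A,d)$ and $L\lesssim\log(2n)$. They contribute $\lesssim\sqrt m+L^C\lesssim n^\kappa$. Repeat the argument on the remaining vectors, with new nets. Subadditivity and a geometric series prove the claim.

Apply the claim to the vectors of an array whose multipliers are non-zero. Jensen's inequality gives $\cE(k,p)\lesssim(2^kNp)^\kappa$, and Proposition~\ref{p:reduce} yields \eqref{e:vc}.
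\end{prf}

\section{Examples attaining the bounds.}

Both examples use the fact that counts are integers. Let $n=(n_1,\dots,n_m)$ be an integrable random integer vector. Let $\gamma$ be a centered Gaussian vector whose variances lie between two positive constants. In every coupling,
\begin{equation}\label{e:lattice}
\E|n-\E n-\gamma|\ge m^{-1/2}\sum_a\E\operatorname{dist}(\gamma_a+\E n_a,\mathbb Z)\gtrsim\sqrt m .
\end{equation}

\begin{prf}[Proof of the lower bound in Theorem~\ref{t:main}]
Take $T=1$. Let $m$ be the largest power of $2$ not exceeding $N^{(q-1)/(q+qr-1)}$, and put $A=N^{r/(q+qr-1)}$. For $q=\infty$ use the limiting exponents $1/(1+r)$ and $0$.

Let $H$ be an $m\times m$ Hadamard matrix whose first column consists of ones, and put $b_{ac}=(1+H_{ac})/2$. With $J_c=[(c-1)/m,c/m]$, define
\[
z_a(t_1,t_2)=A\max_c\ b_{ac}\,m\operatorname{length}([t_1,t_2]\cap J_c).
\]
Then $z_a\in\cD$, $z_a\le A$ and $z_a(J_c)=Ab_{ac}$. Its H\"older constant of order $r$, in the sense of (ii), is at most $Am^r$. Let $Z_i$ equal each $z_a$ with probability $1/N$, and let it be zero otherwise. Condition (ii) holds because $Am^{1+r}\le N$. Condition (i) holds because $mA^q\le N$, or because $A=1$ when $q=\infty$.

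For $y\in\R^m$, the first coordinate of $b^*y$ is $\sum_ay_a$. Hence
\[
|y|=m^{-1/2}|H^*y|\le|H^*y|_\infty\le3|b^*y|_\infty .
\]
In particular $b$ is invertible. Let $n_a$ count the indices $i$ with $Z_i=z_a$, so that $(S(J_c))_c=Ab^*(n-\E n)$. In any coupling, define $\gamma$ by $(G(J_c))_c=Ab^*\gamma$. It is Gaussian with the covariance of $n$, so its variances are $1-1/N$. By \eqref{e:lattice},
\[
\E\sup_\Delta|S-G|\ge\frac A3\,\E|n-\E n-\gamma|\gtrsim A\sqrt m\gtrsim N^\kappa .
\]
\end{prf}

\begin{prf}[Proof of the lower bound in Theorem~\ref{t:vc}]
Put $\ell=\lceil N^{1/d}\rceil$, and let the $X_i$ be uniform on the grid $\ell^{-1}\{1,\dots,\ell\}^d$. We use Alexander's inequality \cite{Al}: a signed measure $\nu$ on this grid with total mass zero satisfies
\begin{equation}\label{e:alex}
\sup_{h}\nu(h)^2\gtrsim\ell^{-1}\sum_x\nu(\{x\})^2,
\end{equation}
where $h$ runs over the half-spaces.

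We recall its short proof. By Crofton's formula and the Fourier transform,
\[
\int\nu(h)^2\,dh=-c_d\iint|x-y|\,\nu(dx)\nu(dy)=c_d'\int|\hat\nu(\xi)|^2|\xi|^{-d-1}d\xi .
\]
Only half-spaces whose boundary meets the unit cube contribute on the left, and they form a set of finite invariant measure. Take a non-zero smooth $\phi$ supported in the ball of radius $1/2$ about the origin. Then $|\hat\phi(\xi/\ell)|^2\lesssim(\ell/|\xi|)^{d+1}$. The translates of $\phi(\ell\,\cdot)$ by grid points are orthogonal. Plancherel's theorem for $\nu*\phi(\ell\,\cdot)$ now gives \eqref{e:alex}.

The indicators of rational half-spaces span all functions on the grid. Thus $G(h)=\sum_{x\in h}\gamma_x$, where $\gamma$ is a Gaussian vector with the covariance of the vector $n$ of counts. Its coordinates sum to zero, and its variances lie between two positive constants depending on $d$. Apply \eqref{e:alex} to $\nu=n-\E n-\gamma$, and then use \eqref{e:lattice}:
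\[
\E\sup_h|S(h)-G(h)|\gtrsim\ell^{-1/2}\ell^{d/2}\ge N^{1/2-1/(2d)} .
\]
\end{prf}

\begin{thebibliography}{99}

\bibitem{Al} R.~Alexander, \textit{Geometric methods in the study of irregularities of distribution,} Combinatorica \textbf{10} (1990) 115--136.

\bibitem{Ba} N.~Bansal, \textit{Constructive algorithms for discrepancy minimization,} Proc.\ 51st IEEE FOCS (2010) 3--10.

\bibitem{BJ} N.~Bansal, H.~Jiang, \textit{Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk,} preprint, 2025.

\bibitem{Be} J.~Beck, \textit{Lower bounds on the approximation of the multivariate empirical process,} Z.\ Wahrsch.\ Verw.\ Gebiete \textbf{70} (1985) 289--306.

\bibitem{BM} P.~Berthet, D.~M.~Mason, \textit{Revisiting two strong approximation results of Dudley and Philipp,} IMS Lecture Notes Monogr.\ Ser.\ \textbf{51} (2006) 155--172.

\bibitem{CMU} M.~D.~Cattaneo, R.~P.~Masini, W.~G.~Underwood, \textit{Higher-order Yurinskii coupling,} arXiv:2611.41795.

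\bibitem{CY} M.~D.~Cattaneo, R.~Yu, \textit{Strong approximations for empirical processes indexed by Lipschitz functions,} arXiv:2406.04191.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, A.~Zhai, \textit{The CLT in high dimensions: quantitative bounds via martingale embedding,} Ann.\ Probab.\ \textbf{48} (2020) 2494--2524.

\bibitem{Ha} T.~Hattori, \textit{Doubly uniform complete law of large numbers for independent point processes,} arXiv:1612.09126.

\bibitem{Hau} D.~Haussler, \textit{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,} J.\ Combin.\ Theory Ser.\ A \textbf{69} (1995) 217--232.

\bibitem{KMT} J.~Koml\'os, P.~Major, G.~Tusn\'ady, \textit{An approximation of partial sums of independent RV's and the sample DF.~I,} Z.\ Wahrsch.\ Verw.\ Gebiete \textbf{32} (1975) 111--131.

\bibitem{LM} S.~Lovett, R.~Meka, \textit{Constructive discrepancy minimization by walking on the edges,} SIAM J.\ Comput.\ \textbf{44} (2015) 1573--1582.

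\bibitem{Mas} P.~Massart, \textit{Strong approximation for multivariate empirical and related processes, via KMT constructions,} Ann.\ Probab.\ \textbf{17} (1989) 266--291.

\bibitem{Ma} J.~Matou\v sek, \textit{Tight upper bounds for the discrepancy of half-spaces,} Discrete Comput.\ Geom.\ \textbf{13} (1995) 593--601.

\bibitem{Mbook} J.~Matou\v sek, \textit{Geometric Discrepancy,} Springer, 1999.

\bibitem{Rio} E.~Rio, \textit{Local invariance principles and their application to density estimation,} Probab.\ Theory Related Fields \textbf{98} (1994) 21--45.

\bibitem{Sp} J.~Spencer, \textit{Six standard deviations suffice,} Trans.\ Amer.\ Math.\ Soc.\ \textbf{289} (1985) 679--706.

\bibitem{Ta} M.~Talagrand, \textit{An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities,} Proc.\ Amer.\ Math.\ Soc.\ \textbf{104} (1988) 905--909.

\end{thebibliography}
\end{document}
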